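# Calibrated Pseudo-Data Injection Is Minimax Optimal for CLO Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In contextual linear optimization (CLO) with bandit feedback, the logged actions often fail to cover the action space. Soucar and Edmonds repair coverage by injecting pseudo-data from a prior. They bound the resulting regret by an estimation error plus a bias that is amplified by the worst eigenvalue of the pooled design. We replace this bound with the minimax rate. Our procedure halves the weight of the pseudo-data until the fit to the real data is nearly optimal. It needs no coverage condition and no knowledge of the logging policy, the margin, or the quality of the prior. Under a margin condition, we bound its regret by an explicit fixed point and prove a lower bound of the same order for each logging policy. Without a margin condition, it is minimax optimal up to a universal constant for every action set, logging policy and prior. We also show that a log and a prior together can give a faster rate than either alone, and that a weight fixed in advance loses a polynomial factor.

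## 1 Introduction

In CLO, a decision maker sees a context $X$, picks an action $z$ from a finite set $\mathcal Z\subset\mathbb R^d$, and pays $z^\top Y$. We assume that $|\mathcal Z|\ge2$ and that $\|z\|_2\le B$ on $\mathcal Z$. With $f_0(x)=\mathbb E[Y|X=x]$, the regret of a policy $\pi$ is

$$\mathrm{Reg}(\pi)=\mathbb E\Big[f_0(X)^\top\pi(X)-\min_{z\in\mathcal Z}f_0(X)^\top z\Big].\tag{1}$$

An estimate $f$ of $f_0$ induces the policy $\pi_f(x)\in\arg\min_{z\in\mathcal Z}z^\top f(x)$, with ties broken in a fixed order.

Under bandit feedback the data are $n$ independent triples $(X_i,Z_i,C_i)\sim P$. The action $Z_i$ comes from a logging policy, and only its total cost $C_i$ is recorded [8]. For example, a record of trip durations says much about popular roads, little about rarely used ones, and nothing about the rest. A prior, such as a traffic simulator, can fill these gaps but may be wrong. This paper determines how much such a prior can help.

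### 1.1 Background: pseudo-data injection & its regret bound

Soucar and Edmonds [16] draw $m$ pseudo-observations from a prior distribution $Q$ with $Q_X=P_X$, pool them with the log, and fit least squares. Let $\eta=m/(n+m)$ and

$$\Sigma_P(x)=\mathbb E_P[ZZ^\top|X=x],\qquad \Sigma_Q(x)=\mathbb E_Q[ZZ^\top|X=x],\qquad \tilde\Sigma_\eta=(1-\eta)\Sigma_P+\eta\Sigma_Q.$$

Let $\ell_\eta$ be the essential infimum of the smallest positive eigenvalue of $\tilde\Sigma_\eta(X)$. Their main result [16, Theorem 3.2] assumes coverage of the mixture, a margin exponent $\alpha$, and a regression error bound $\mathrm{Rate}$. It states that

$$\mathrm{Reg}\lesssim\Big(\mathrm{Rate}^{1/2}+\frac{\eta}{\ell_\eta}\,\mathbb E_Q\big[\|Z(C-Z^\top f_0(X))\|_2^2\big]^{1/2}\Big)^{\frac{3\alpha+2}{4(\alpha+1)}}.\tag{2}$$

Known comparison inequalities for plug-in rules [2, 15] raise the exponent in (2) to $2(1+\alpha)/(2+\alpha)$. We take that stronger bound, with the best $\eta$ chosen in hindsight, as our benchmark.

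Even the benchmark can be far from optimal. If the log is uninformative at a few contexts, then $\ell_\eta$ is of order $\eta$. The whole error of the prior is then charged, however large $n$ is. This raises our main question: **what is the least regret attainable from a given log and an imperfect prior, and can injection attain it?**

In section 2 we choose the injection weight from the data. In section 3.1 we prove a regret bound for this choice, recover the benchmark for all $\eta$ at once, and give a lower bound of the same order for every logging policy. In section 3.2 we prove optimality for each fixed prior, with a constant independent of the dimension and the action set. In section 4 we show polynomial improvements over both the benchmark and the pooled estimator itself.

### 1.2 Background: transfer learning & weak overlap

Our weight selection rule is a form of Morozov's discrepancy principle [11]. Its closest statistical relative is due to Hanneke and Kpotufe [5], who minimize a source loss among hypotheses with nearly minimal target loss. Their later work [6] characterizes when two samples are worth more than the better one, and shows that pooling can be suboptimal. These papers evaluate the target risk itself, whereas CLO regret also depends on directions that the logged loss does not see. Pershin et al. [14] tune the weight of pseudo-observations in online bandits, and Han et al. [4] study direction-dependent bias in offline-to-online learning.

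Fast rates for CLO are known under full feedback [7] and under bandit feedback with coverage [8]. Pessimism gives guarantees when the optimal policy is covered [9], which we do not assume. Polynomially thin coverage has been studied in covariate shift [10] and off-policy evaluation [12]. Xiao et al. [18] show that greedy selection is minimax optimal for non-contextual finite-armed bandits.

Our lower bounds use the methods of Le Cam and Assouad [17]. Turning an estimator's own error into a hard testing problem follows the modulus of continuity approach of Donoho and Liu [3]. To our knowledge, the minimax characterizations in section 3 are new.

## 2 Calibrating the injection weight

As in [16], pseudo-actions need not be feasible. Let $\mathcal S$ be a bounded set containing $\mathcal Z$ and all pseudo-actions. For a vector $v$ and a function $h$, write

$$|v|_{\mathcal S}=\sup_{z\in\mathcal S}|z^\top v|,\qquad\|h\|_\infty=\sup_x|h(x)|_{\mathcal S},\qquad \|h\|_P^2=\mathbb E[h^\top\Sigma_Ph],\qquad\|h\|_Q^2=\mathbb E[h^\top\Sigma_Qh].$$

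Let $L_P(f)$ and $L_Q(f)$ be the averages of $(C-Z^\top f(X))^2$ over the log and the pseudo-data. We allow $m=\infty$, meaning that $Q$ is known and $L_Q$ is an expectation. Estimates are taken from a class $\mathcal F$, and we assume that the minimizers below exist and are chosen measurably.

**Assumption 2.1** (Realizability & Scale)**.**

1. *$f_0\in\mathcal F$, and $\|f-f'\|_\infty\le1$ for all $f,f'\in\mathcal F$.*
2. *Under $P$, given $(X,Z)$, the residual $C-Z^\top f_0(X)$ is centered and 1-sub-Gaussian.*
3. *If $m<\infty$, then under $Q$, given $(X,Z)$, the residual has mean in $[-1,1]$ and is 1-sub-Gaussian around that mean. If $m=\infty$, then $\mathcal F$ is finite and $L_Q(f_0)<\infty$.*

The centering in item 2 is ignorability. The scale conditions hold after rescaling whenever costs and predictions are bounded.

Fix $\delta\in(0,1)$. Let $N_k$ bound the size of a $1/k$-cover of $\mathcal F$ in $\|\cdot\|_\infty$ with centers in $\mathcal F$. When $|\mathcal F|\le N$ we take $N_k=N$. Set

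$$\rho_k=\frac{31\log(4N_k/\delta)}{k},\qquad\rho_\infty=0.$$

**Calibrated injection.** For $\lambda>0$, let $f_\lambda$ minimize $L_P+\lambda L_Q$ over $\mathcal F$. Call $\lambda$ *admissible* if

$$L_P(f_\lambda)\le\min_{f\in\mathcal F}L_P(f)+2\rho_n.$$

Start at $\lambda_0=\rho_n/\rho_m$ and halve $\lambda$ until it is admissible. Return $\hat f=f_\lambda$ and $\hat\pi=\pi_{\hat f}$. If $m=\infty$, start instead at any $\lambda_0$ large enough that $f_{\lambda_0}$ minimizes $L_Q$.

For a finite class and $m<\infty$ we have $\lambda_0=m/n$, so the first iterate is the pooled estimator of [16]. The procedure always stops, since $L_P(f_\lambda)\le L_P(g)+\lambda L_Q(g)$ for a minimizer $g$ of $L_P$.

To measure the quality of the prior, let $\mu(x)=\Sigma_Q(x)^\dagger\mathbb E_Q[ZC|X=x]$ be the cost function it implies, and let

$$u_f(x)=\mathbb E_Q[Z(C-Z^\top f(X))|X=x]=\Sigma_Q(x)(\mu(x)-f(x)).$$

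**Definition 2.2** (Effective Prior Error)**.** *For $\kappa>0$ define*

$$\beta_\kappa(f;x)=\sup_{v\in\mathbb R^d}\Big\{2u_f(x)^\top v-v^\top\big(\Sigma_Q(x)+\Sigma_P(x)/\kappa\big)v\Big\},\qquad e(f)=\inf_{\kappa>0}\Big\{\frac{\rho_n}{\kappa}+\mathbb E\beta_\kappa(f;X)\Big\}.$$

Dropping $\Sigma_P$ and letting $\kappa\to\infty$ gives

$$e(f_0)\le\|\mu-f_0\|_Q^2\le\mathbb E_Q\Big[\mathbb E_Q[C-Z^\top f_0(X)\,|\,X,Z]^2\Big].\tag{3}$$

The effective error can be much smaller than (3), because it discounts mistakes that the log can detect. If $\Sigma_P\succeq c\Sigma_Q$ wherever $u_{f_0}\neq0$, optimizing $\kappa$ gives $e(f_0)\le2\sqrt{\rho_n/c}\,\|\mu-f_0\|_Q$. This vanishes with $\rho_n$ even when the prior stays wrong.

**Proposition 2.3** (Simultaneous Accuracy)**.** *Under assumption 2.1, with probability at least $1-\delta$,*

$$\|\hat f-f_0\|_P^2\le6\rho_n\qquad\text{and}\qquad\|\hat f-f_0\|_Q^2\le48\,e(f_0)+12\rho_m.$$

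*If $m<\infty$, then on the same event the procedure solves at most $3+\log_2(1+4/\rho_m)$ least squares problems.*

The first bound does not involve the prior. A poor simulator therefore cannot spoil what the log says about well-traveled roads, while a good one still controls the error elsewhere.

## 3 Regret of calibrated injection

We consider two settings. In the first, the true costs satisfy a margin condition. In the second, the prior is fixed and there is no margin condition.

### 3.1 Regret given a margin

**Assumption 3.1** (Margin)**.** *Let $\gamma(x)=\min_{z\ne\pi_{f_0}(x)}f_0(x)^\top(z-\pi_{f_0}(x))$. There are $C_0>0$ and $\alpha\ge0$ such that $\mathrm{Prob}(\gamma(X)\le t)\le C_0t^\alpha$ for all $t>0$.*

This is the margin condition of [16]. Write $\mathrm{sp}(v)=\max_{z,z'\in\mathcal Z}(z-z')^\top v$ for the largest change that a cost perturbation $v$ makes to a comparison of two actions.

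**Definition 3.2** (Critical Regret)**.** *For $a,b,r>0$, let $M(x)=\Sigma_P(x)/a+\Sigma_Q(x)/b$ and $t_r=(r/C_0)^{1/(1+\alpha)}$. Define*

$$U_r(x)=\max\big\{\mathrm{sp}(v):\ |v|_{\mathcal S}\le1,\ \ r\,v^\top M(x)v\le\mathrm{sp}(v)\big\},$$

$$\Psi(a,b)=\inf\Big\{r>0:\ \mathbb E\big[U_r(X)\,\mathbb I\{U_r(X)>t_r\}\big]\le r\Big\}.$$

The matrix $M(x)$ adds the information in the log to the information in the prior. The quantity $U_r(x)\in[0,2]$ is the uncertainty that remains at context $x$, and the margin lets us ignore uncertainty below $t_r$. The expectation defining $\Psi$ is nonincreasing in $r$.

If $\mathrm{sp}(v)^2\le w\,v^\top M(x)v$ for all $v$, then $U_r(x)\le w/r$. If this holds for almost every $x$, solving $w/r=t_r$ gives

$$\Psi(a,b)\le C_0^{\frac1{2+\alpha}}\,w^{\frac{1+\alpha}{2+\alpha}}.\tag{4}$$

**Theorem 3.3.** *Under assumptions 2.1 and 3.1, with probability at least $1-\delta$, for every positive $b\ge e(f_0)+\rho_m$,*

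$$\mathrm{Reg}(\hat\pi)\le56\,\Psi(\rho_n,b).$$

Theorem 3.3 requires coverage of neither $P$ nor the mixture. Each poorly covered context is charged according to its probability. If we weaken the theorem by charging every context at the worst eigenvalue, we recover the benchmark.

**Corollary 3.4.** *Let $H$ be the set of $\eta\in(0,1)$ such that $\ell_\eta>0$ and $\mathcal Z\subset\mathrm{range}\,\tilde\Sigma_\eta(X)$ almost surely. On the event of theorem 3.3,*

$$\mathrm{Reg}(\hat\pi)\le56\,C_0^{\frac1{2+\alpha}}\inf_{\eta\in H}\Bigg[2B\Bigg(\underbrace{\sqrt{\frac{(1-\eta)\rho_n+\eta\rho_m}{\ell_\eta}}}_{\text{estimation}}+\underbrace{\frac\eta{\ell_\eta}\,\mathbb E\big[\|u_{f_0}(X)\|_2^2\big]^{1/2}}_{\text{bias}}\Bigg)\Bigg]^{\frac{2(1+\alpha)}{2+\alpha}}.$$

By Jensen's inequality, the bias term is at most the one in (2). For a finite class and $\eta=m/(n+m)$, the squared estimation term is $62\log(4N/\delta)/((n+m)\ell_\eta)$, the usual order of $\mathrm{Rate}$.

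The next result shows that $\Psi$ is the right quantity for every design. Let $\Gamma$ be the diameter of the vertex-edge graph of $\mathrm{conv}(\mathcal Z)$.

**Theorem 3.5.** *Suppose that $P_X$ is nonatomic and that every action is a vertex of $\mathrm{conv}(\mathcal Z)$. Fix any logging policy and any conditional law of the pseudo-actions. Fix $n\geq 1$, $1\le m\le\infty$, $N\ge2$, $\delta\le1/8$, $\alpha\ge0$, $C_0\ge1$ and $\varepsilon\ge0$, with $b=\varepsilon^2+\rho_m>0$.*

*There is a class $\mathcal F$ with $|\mathcal F|\le N$ such that the following holds. For every learner, there are $f_0\in\mathcal F$ and laws of the logged and injected costs, satisfying assumptions 2.1 and 3.1 and $e(f_0)\le\|\mu-f_0\|_Q^2\le\varepsilon^2$, under which its regret is at least*

$$2^{-14}(2\Gamma)^{-(1+\alpha)}\,\Psi(\rho_n,b)$$

*with probability greater than $\delta$.*

The learner here may know the design and all the parameters. The ratio between theorems 3.3 and 3.5 depends only on $\alpha$ and $\Gamma$. For contextual bandits with any number of arms, $\Gamma=1$. For $\mathcal Z\subset\{0,1\}^d$, which includes shortest path problems, every action is a vertex and $\Gamma\le d$ [13].

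### 3.2 Regret given a fixed prior

Theorem 3.5 lets an adversary choose the injected costs. A practitioner holds one particular prior, and might hope that a method tailored to it does better. We show that the possible gain is a constant factor.

Fix $\mathcal Z$, a nonatomic $P_X$, a logging policy, and the entire distribution $Q$. Fix also $n$, $N\ge2$ and $\delta\le1/8$, and take $m=\infty$. An *$\varepsilon$-instance* consists of a class $\mathcal F$ with $|\mathcal F|\le N$, a function $f_0$ with $e(f_0)\le\varepsilon^2$, and a noise law, together satisfying assumption 2.1.

Let $R^*(\varepsilon)$ be the infimum of all $r$ for which some learner has $\mathrm{Prob}(\mathrm{Reg}>r)\le\delta$ on every $\varepsilon$-instance. This learner is given $\mathcal F$, $\varepsilon$, and all the fixed objects.

**Theorem 3.6.** *For every $\varepsilon>0$ and every $\varepsilon$-instance, with probability at least $1-\delta$,*

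$$\mathrm{Reg}(\hat\pi)\le2^{22}\,R^*(\varepsilon).$$

*The same holds if $\varepsilon$-instances are defined by $\|\mu-f_0\|_Q\le\varepsilon$.*

The constant does not depend on the dimension, the action set, the logging policy or the prior. Since $\hat\pi$ does not use $\varepsilon$, it is optimal at all levels of prior quality at once. The comparison is with all learners, including doubly robust and pessimistic ones.

## 4 Examples

### 4.1 Rates under thin coverage

Let pseudo-actions be uniform on $\mathcal Z$, with $\mathcal S=\mathcal Z$. Let $p(x)$ be the smallest eigenvalue of $\Sigma_P(x)$ on $\mathrm{span}(\mathcal Z)$.

**Corollary 4.1.** *Suppose that $\mathrm{Prob}(p(X)\le s)\asymp s^\nu$ for $s\in(0,1]$. Then for $a,b\in(0,1]$,*

$$\Psi(a,b)\asymp\begin{cases}\min\Big\{b^{\frac{1+\alpha}{2+\alpha}},\ a^{\frac{1+\alpha}{2+\alpha+\alpha/\nu}}\Big\},&\nu>1,\\[6pt]\min\Big\{b^{\frac{1+\alpha}{2+\alpha}},\ a^{\frac\nu{1+\nu}},\ \sqrt{a^\nu b^{1-\nu}}\Big\},&0<\nu<1,\end{cases}$$

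*with constants independent of $a$ and $b$.*

For $\nu>1$, the rate is the better of the prior's rate and the log's rate. For $\nu<1$, a third term combines the two sources. Take $\alpha=1$, $\nu=1/2$, $a\asymp n^{-1}$, and $b\asymp\|\mu-f_0\|_Q^2\asymp n^{-1/2}$. Either source alone gives $n^{-1/3}$, while calibrated injection attains the minimax rate $n^{-3/8}$.

In this design $\ell_\eta\asymp\eta$, so the benchmark is never of smaller order than $\|\mu-f_0\|_Q^{2(1+\alpha)/(2+\alpha)}$. In the example it gives at best $n^{-1/3}$. For a fixed wrong prior it does not tend to zero, whereas the bound of theorem 3.3 does.

### 4.2 Weights fixed in advance

No sharper analysis of the pooled estimator can give theorem 3.3. The next result applies to its weight $\lambda=m/n$ and to every smaller weight.

**Proposition 4.2.** *Fix $\alpha\ge0$ and deterministic sequences $m_n$ and $\lambda_n\in(0,\infty)$ with $\lambda_n\le m_n/n$. For all large $n$, there is an instance with $|\mathcal Z|=|\mathcal F|=2$, satisfying assumptions 2.1 and 3.1 with $C_0=1$, on which*

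$$\mathrm{Reg}(\pi_{f_{\lambda_n}})\ge10^{-(1+\alpha)}\,n^{-\frac{1+\alpha}{3+\alpha}}$$

*with probability at least $1/3$. If $m_n\ge n$, then on the same instance $\mathrm{Reg}(\hat\pi)\le56\rho_n^{(1+\alpha)/(2+\alpha)}$ with probability at least $1-\delta$.*

For $\alpha=1$, calibration improves the rate from $n^{-1/2}$ to $n^{-2/3}$.

## 5 Discussion & limitations

Pseudo-data injection is minimax optimal once its weight is checked against the real data. Our results have four limitations. First, we replace the abstract rate hypothesis of [16] by assumption 2.1, which requires $f_0\in\mathcal F$ and a known scale. The prior need not be realizable. Second, the lower bounds hold for each design with nonatomic contexts, but they take the worst case over classes of a given size and over noise laws. A particular class may allow more extrapolation. Third, we do not know whether the dependence on $\Gamma$ in theorem 3.5 can be removed. Fourth, we have not optimized the constants or tested the procedure empirically.

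# Appendix

## A Proofs

### A.1 Proof of proposition 2.3

*Proof.* We first show that with probability at least $1-\delta$, every $f=f_0+h\in\mathcal F$ satisfies

$$L_P(f)-L_P(f_0)\ge\tfrac12\|h\|_P^2-\rho_n,\tag{5}$$

$$L_Q(f)-L_Q(f_0)\ge\tfrac12\|h\|_Q^2-2\mathbb E[u_{f_0}^\top h]-\rho_m.\tag{6}$$

For $m=\infty$, (6) follows by expanding the square. Otherwise consider either sample, of size $k$. Write the residual of $f_0$ as $\zeta+\xi$, where $\zeta\in[-1,1]$ is its conditional mean, so $\zeta=0$ under $P$.

Put $w=Z^\top h(X)\in[-1,1]$. The loss difference at one observation is $D_f=w^2-2w(\zeta+\xi)$. For $s=1/22$,

$$\mathbb E[e^{-sD_f}|X,Z]\le\exp(-sw^2+2sw\zeta+2s^2w^2).$$

The exponent has absolute value at most $3s|w|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $11s^2=s/2$, we get

$$\mathbb Ee^{-sD_f}\le\exp\big(-s(\tfrac12\mathbb Ew^2-2\mathbb E[w\zeta])\big).$$

Let $G_f$ be the sample mean of $D_f$ minus $(\tfrac12\mathbb Ew^2-2\mathbb E[w\zeta])$, and let $\Lambda_k=\log(4N_k/\delta)$. By Markov's inequality and a union bound, $G_f\ge-22\Lambda_k/k$ at every center of the cover, except with probability $\delta/4$. Since $\mathbb Ee^{|\xi|}\le2e^{1/2}$, the sample mean of $|\xi|$ is at most $1.2+\Lambda_k$, except with probability $\delta/4$.

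Moving $f$ by $1/k$ within $\mathcal F$ then changes $G_f$ by at most $(7+2(1.2+\Lambda_k))/k\le9\Lambda_k/k$. Hence $G_f\ge-\rho_k$ on all of $\mathcal F$. Applying this to both samples proves (5) and (6).

Now work on this event. Fix $\kappa>0$ and put $\beta=\mathbb E\beta_\kappa(f_0;X)$. Taking $v=h(x)/4$ in definition 2.2 gives

$$2\mathbb E[u_{f_0}^\top h]\le\tfrac14\|h\|_Q^2+\tfrac1{4\kappa}\|h\|_P^2+4\beta.$$

Let $h=f_\lambda-f_0$ and $T=L_P(f_\lambda)-L_P(f_0)$. Optimality of $f_\lambda$ gives $T/\lambda\le L_Q(f_0)-L_Q(f_\lambda)$, and (5) gives $\|h\|_P^2\le2(T+\rho_n)$. Combining these with (6) yields

$$\frac T\lambda+\frac14\|h\|_Q^2\le\frac{T+\rho_n}{2\kappa}+4\beta+\rho_m.\tag{7}$$

By (5), $L_P(f_0)-\rho_n\le\min L_P\le L_P(f_0)$. If $\lambda$ is inadmissible, then $T>\rho_n$. Multiplying (7) by $\rho_n/T$ gives

$$\rho_n/\lambda\le\rho_n/\kappa+4\beta+\rho_m.\tag{8}$$

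If $\lambda$ is admissible, then $-\rho_n\le T\le2\rho_n$. Thus $\|h\|_P^2\le6\rho_n$, and (7) gives

$$\tfrac14\|h\|_Q^2\le\rho_n/\lambda+\tfrac32\rho_n/\kappa+4\beta+\rho_m.\tag{9}$$

There are three cases for the returned $\lambda$.

- If $\lambda<\lambda_0$, then (8) holds at $2\lambda$.
- If $\lambda=\lambda_0$ and $m<\infty$, then $\rho_n/\lambda=\rho_m$.
- If $\lambda=\lambda_0$ and $m=\infty$, then $L_Q(\hat f)\le L_Q(f_0)$. So (7) holds without $T/\lambda$, and (9) holds without $\rho_n/\lambda$.

In each case $\|h\|_Q^2\le14\rho_n/\kappa+48\beta+12\rho_m$. Taking the infimum over $\kappa$ proves the error bounds.

Finally, let $m<\infty$, so that $e(f_0)\le1$ by (3). If $2^{-j}\lambda_0$ is inadmissible, then (8) gives $2^j\rho_m\le4+\rho_m$. At most $1+\log_2(1+4/\rho_m)$ weights are therefore rejected. Two more fits compute $\min L_P$ and $\hat f$. □

### A.2 Proof of theorem 3.3

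*Proof.* Let $h=\hat f-f_0$ and $a=\rho_n$. On the event of proposition 2.3, $\mathbb E[h^\top Mh]\le6+48=54$.

Let $\Delta(x)$ be the regret of $\hat\pi$ at $x$. Since $\hat\pi(x)$ is optimal for $f_0(x)+h(x)$, we have $\Delta\le\mathrm{sp}(h)$. Also, $\Delta>0$ implies $\gamma\le\Delta$. Fix $r>\Psi(a,b)$ and cover the contexts with $\Delta>0$ by three sets.

- Contexts with $0<\Delta\le t_r$ contribute at most $t_r\cdot C_0t_r^\alpha=r$ to the regret.
- Contexts with $t_r<\Delta\le U_r$ contribute at most $\mathbb E[U_r\mathbb I\{U_r>t_r\}]\le r$.
- If $\Delta>U_r$, then $\mathrm{sp}(h)>U_r$. As $|h(x)|_{\mathcal S}\le1$, the vector $h(x)$ must violate the second constraint defining $U_r$. So $\Delta\le\mathrm{sp}(h)<r\,h^\top Mh$, and these contexts contribute at most $54r$.

Adding the three terms and letting $r\downarrow\Psi(a,b)$ proves the theorem. □

### A.3 Proof of corollary 3.4

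*Proof.* Fix $\eta\in H$ and set $\kappa=\eta/(1-\eta)$, so that $\Sigma_Q+\Sigma_P/\kappa=\tilde\Sigma_\eta/\eta$. Apply theorem 3.3 with $b=\rho_n/\kappa+\mathbb E\beta_\kappa(f_0;X)+\rho_m$.

Since $\rho_n\le\kappa b$, we have $M\succeq\tilde\Sigma_\eta/(\eta b)$. Since $\mathcal Z\subset\mathrm{range}\,\tilde\Sigma_\eta$, we have $\mathrm{sp}(v)^2\le4B^2v^\top\tilde\Sigma_\eta v/\ell_\eta$. Hence (4) holds with $w=4B^2\eta b/\ell_\eta$. Moreover $\beta_\kappa(f_0;\cdot)=\eta\,u_{f_0}^\top\tilde\Sigma_\eta^\dagger u_{f_0}$, so

$$\eta b\le(1-\eta)\rho_n+\eta\rho_m+\eta^2\,\mathbb E\|u_{f_0}\|_2^2/\ell_\eta.$$

Substitute this into (4) and use $\sqrt{x+y}\le\sqrt x+\sqrt y$. □

### A.4 A testing lemma

We use three standard facts.

- *Lyapunov's theorem* [1]. Let $P_X$ be nonatomic and let $G$ be an integrable function with values in $\mathbb R^j$. For each measurable $A_0$ and $\theta\in[0,1]$, some $A\subset A_0$ has $\mathbb E[G\mathbb I_A]=\theta\,\mathbb E[G\mathbb I_{A_0}]$.
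- *Pinsker's inequality* [17]. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *The Bretagnolle–Huber inequality* [17]. Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

Put $\Lambda=\log(4N/\delta)$ and $\phi(y)=\min_{z\in\mathcal Z}z^\top y$. For functions $g,h$ with $\|h\|_\infty\le1$, define

$$J_{g,h}=2\phi(g+h/2)-\phi(g)-\phi(g+h)\in[0,2].$$

At each context, $J_{g,h}$ is the minimum over actions of the sum of the regrets under $g$ and under $g+h$.

**Lemma A.1.** *Let $P_X$ be nonatomic, $N\ge2$ and $\delta\le1/8$. For a measurable set $E$ of contexts, let $\mathbb P_E$ be the law of the data when $f_0=g+h\mathbb I_E$. Suppose that a function $I\ge0$ satisfies*

$$\mathrm{KL}(\mathbb P_E\|\mathbb P_{E'})\le\mathbb E[I\,\mathbb I_{E\triangle E'}]\ \text{ for all }E,E',\qquad\mathbb EI\le\Lambda/8.$$

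*Then there is a family of at most $N$ sets $E$ such that every learner, for one of these sets, has regret at least $\mathbb EJ_{g,h}/16$ with probability greater than $\delta$.*

*Proof.* Write $J=J_{g,h}$, $K=\lfloor\log_2N\rfloor$ and $L=\log(1/(4\delta))\ge\log2$. Then $\Lambda\le1.4K+5L$. Hence either $\mathbb EI<L$ or $\mathbb EI\le K/2$.

Suppose $\mathbb EI<L$, and use the empty set and the whole space. The two regrets of any policy sum to at least $\mathbb EJ$. By the Bretagnolle–Huber inequality, one of them is at least $\mathbb EJ/2$, under its own law, with probability at least $\frac14e^{-\mathbb EI}>\delta$.

Suppose $\mathbb EI\le K/2$. By Lyapunov's theorem, partition the contexts into $K$ cells that each carry a $1/K$ share of both $\mathbb EI$ and $\mathbb EJ$. Draw $E$ uniformly from the $2^K$ unions of cells.

From the learner's policy, guess on each cell whichever of $g$ and $g+h$ gives it the smaller regret there. A wrong guess implies regret at least $\mathbb EJ/(2K)$ on that cell. Laws differing on one cell have total variation distance at most $1/2$, so each guess is wrong with probability at least $1/4$.

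The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7>\delta$. On that event the regret is at least $\mathbb EJ/16$. The same probability bound holds for some fixed $E$. □

In both applications, the logged costs are $C=Z^\top f_0(X)+\xi$ with independent $\xi\sim\mathcal N(0,1)$. The log then contributes $\frac n2h^\top\Sigma_Ph$ to $I$. Recall that $n\rho_n=31\Lambda$.

These costs have the form $Z^\top Y$ for $Y=f_0(X)+\xi Z/\|Z\|_2^2$. If $Z=0$ we omit the noise, which changes no divergence. If some $w$ has $w^\top z=1$ on $\mathcal Z$, as for arms or paths, we may instead take $Y=f_0(X)+\xi w$, which is independent of $Z$ given $X$.

### A.5 Proof of theorem 3.5

*Proof.* We place a hard choice between two adjacent actions at contexts where $U_r$ is large. Note that $\Psi=\Psi(\rho_n,b)>0$, because $M$ is bounded and so $U_r$ is bounded away from zero for small $r$. Put $r=\Psi/2$, $t=t_r$ and $U=U_r$. Then $\mathbb E[U\mathbb I\{U>t\}]>r$, and in particular $t<2$.

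Let $v(x)$ attain $U(x)$. We may restrict $v$ to $\mathrm{span}(\mathcal S)$, where the feasible set is compact, so a measurable choice exists by the measurable maximum theorem [1]. Set $\theta=(2\Gamma)^{-\alpha}/512$. Choose $A\subset\{U>t\}$ with $\mathbb E[U\mathbb I_A]=\theta r$, and put $h=v\mathbb I_A$. Then

$$\mathrm{Prob}(A)\le\frac{\theta r}t\le C_0\Big(\frac t{2\Gamma}\Big)^\alpha,\qquad\frac{\|h\|_P^2}{\rho_n}+\frac{\|h\|_Q^2}b\le\frac{\mathbb E[U\mathbb I_A]}r=\theta.\tag{10}$$

For $x\in A$, a path of at most $\Gamma$ edges joins a minimizer of $z^\top v(x)$ to a maximizer. So some edge $[z,z']$ has $(z-z')^\top v(x)\ge U(x)/\Gamma$. Take the first such edge in a fixed order.

Since an edge is a face of the polytope, there is a cost vector under which $z$ and $z'$ tie and every other action costs at least 2 more. Fix one such vector for each edge, and let $y(x)$ be the vector of the chosen edge. Off $A$, let $y$ be a fixed vector whose best action wins by at least 1. Put $g=y-h/2$.

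Every function $f_0=g+h\mathbb I_E$ equals $y\pm h/2$ pointwise, and any two differ by at most 1 in $\|\cdot\|_\infty$. The perturbation $\pm h/2$ changes cost differences by at most 1, so $z$ and $z'$ remain the two best actions on $A$. Therefore, on $A$,

$$\gamma=J_{g,h}=\tfrac12(z-z')^\top v\ge\frac U{2\Gamma}>\frac t{2\Gamma},$$

while $\gamma\ge1$ off $A$. By (10) and $C_0\ge1$, assumption 3.1 holds for every $E$. Also $\mathbb EJ_{g,h}\ge\theta r/(2\Gamma)$.

It remains to choose the injected costs.

- If $\varepsilon^2\ge\rho_m$, take $C=Z^\top y(X)$, which does not depend on $E$. The residuals lie in $[-\frac12,\frac12]$, and $\|\mu-f_0\|_Q^2=\|h\|_Q^2/4\le\theta b/4\le\varepsilon^2$. By (10), $\mathbb EI=\frac n2\|h\|_P^2\le\frac{31}2\theta\Lambda$.
- If $\varepsilon^2<\rho_m$, take $C=Z^\top f_0(X)$ plus independent standard Gaussian noise. Then $\|\mu-f_0\|_Q=0$. Since $b\le2\rho_m$, (10) gives $\mathbb EI=\frac n2\|h\|_P^2+\frac m2\|h\|_Q^2\le31\theta\Lambda$.

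In both cases assumption 2.1 holds and $\mathbb EI\le\Lambda/8$. Lemma A.1 gives a class on which the regret is at least $\theta r/(32\Gamma)=2^{-14}(2\Gamma)^{-(1+\alpha)}\Psi$ with probability greater than $\delta$. □

### A.6 Proof of theorem 3.6

*Proof.* Fix an $\varepsilon$-instance. By proposition 2.3, with probability at least $1-\delta$ the error $h=\hat f-f_0$ satisfies

$$\|h\|_\infty\le1,\qquad\|h\|_P^2\le6\rho_n,\qquad\|h\|_Q^2\le48\varepsilon^2.\tag{11}$$

Fix any deterministic $h$ satisfying (11), and let $R$ be the regret of $\pi_{f_0+h}$ under $f_0$. It suffices to show that $R^*(\varepsilon)\ge2^{-22}R$.

We first find two cost functions that no policy serves well simultaneously. Let $z=\pi_{f_0+h}(x)$. Since $\phi(f_0+h)=z^\top(f_0+h)$ and $\phi(f_0+\frac32h)\le z^\top(f_0+\frac32h)$, we have pointwise

$$J_{f_0,h}+2J_{f_0+h/2,h}=3\phi(f_0+h)-2\phi(f_0+\tfrac32h)-\phi(f_0)\ge z^\top f_0-\phi(f_0).$$

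So some $g\in\{f_0,f_0+h/2\}$ has $\mathbb EJ_{g,h}\ge R/3$.

Next we modify this pair so that its prior error is at most $\varepsilon^2$. Definition 2.2 gives, for $K\ge1$ and any function $h'$,

$$\beta_{K\kappa}(f;x)\le K\beta_\kappa(f;x),\qquad\beta_\kappa(f+h';x)\le2\beta_\kappa(f;x)+2h'(x)^\top\Sigma_Q(x)h'(x).\tag{12}$$

The first inequality holds because $\Sigma_Q+\Sigma_P/(K\kappa)\succeq(\Sigma_Q+\Sigma_P/\kappa)/K$. For the second, write $u_{f+h'}=u_f-\Sigma_Qh'$ and assign half of the quadratic form to each term.

Choose $\kappa$ with $\rho_n/\kappa+\mathbb E\beta_\kappa(f_0;X)\le2\varepsilon^2$, and set $q=2\beta_\kappa(f_0;\cdot)+\frac92h^\top\Sigma_Qh$. By (12), both $\beta_\kappa(g;\cdot)$ and $\beta_\kappa(g+h;\cdot)$ are at most $q$. By (11), $\rho_n/\kappa+\mathbb Eq\le220\varepsilon^2$.

Let $\theta=220^{-2}$. By Lyapunov's theorem, choose a set $A$ that carries a $\theta$ share of each of $\mathbb EJ_{g,h}$, $\mathbb Eq$ and $\mathbb E[h^\top\Sigma_Ph]$. Define

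$$\bar g=g\mathbb I_A+\mu\mathbb I_{A^c},\qquad\bar h=h\mathbb I_A.$$

Any $f=\bar g+\bar h\mathbb I_E$ has $u_f=0$ off $A$. Evaluating definition 2.2 at $220\kappa$ and using (12) gives

$$e(f)\le\frac{\rho_n}{220\kappa}+220\,\theta\,\mathbb Eq=\frac{\rho_n/\kappa+\mathbb Eq}{220}\le\varepsilon^2.$$

These functions differ from one another by at most 1 in $\|\cdot\|_\infty$. They have finite $L_Q$, because they are bounded perturbations of $f_0$ on $A$ and minimize the conditional loss off $A$. Any class of at most $N$ of them therefore gives $\varepsilon$-instances.

The prior is the same for all these instances, so $\mathbb EI=\frac n2\|\bar h\|_P^2\le93\theta\Lambda\le\Lambda/8$. Lemma A.1 now yields

$$R^*(\varepsilon)\ge\frac{\mathbb EJ_{\bar g,\bar h}}{16}\ge\frac{\theta R}{48}\ge2^{-22}R.$$

If instances are defined by $\|\mu-f_0\|_Q\le\varepsilon$, then (11) still holds by (3). Repeat the construction with $q=2(\mu-f_0)^\top\Sigma_Q(\mu-f_0)+\frac92h^\top\Sigma_Qh$. It gives $\|\mu-f\|_Q^2\le\theta\,\mathbb Eq\le\varepsilon^2$, and the rest is unchanged. □

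### A.7 Proof of corollary 4.1

*Proof.* Put $k=\min\{1,b/r\}$, $y=a/r$ and $V=\min\{k,y/p(X)\}$. We first show that $c_1V\le U_r\le c_2V$ for constants $c_1,c_2>0$.

On $\mathrm{span}(\mathcal Z)$, the smallest eigenvalue of $M$ is at least a constant times $p/a+1/b$. Together with $U_r\le2$, this gives the upper bound.

For the lower bound, we find $v\in\mathrm{span}(\mathcal Z)$ with $|v|_{\mathcal S}=1$, $\mathrm{sp}(v)\gtrsim1$ and $v^\top\Sigma_Pv\lesssim p$. A normalized eigenvector for $p$ works if its spread is at least $1/2$. Otherwise that eigenvector has $|z^\top v|\ge1/2$ for all $z\in\mathcal Z$. Then $p\gtrsim1$, and any fixed normalized vector with positive spread works. Scaling $v$ by $\min\{1,\mathrm{sp}(v)/(r\,v^\top Mv)\}$ makes it feasible and gives $U_r\gtrsim V$.

For $0<\tau\le k$ we have $\mathrm{Prob}(V\ge\tau)\asymp\min\{1,(y/\tau)^\nu\}$. Let $F(r)=\mathbb E[U_r\mathbb I\{U_r>t_r\}]$. If $c_2k\le t_r$, then $F(r)=0$. Otherwise, integrating the tail gives

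$$F(r)\lesssim\begin{cases}y^\nu t_r^{1-\nu},&\nu>1,\\ y^\nu k^{1-\nu}=\min\{(a/r)^\nu,\ a^\nu b^{1-\nu}/r\},&\nu<1.\end{cases}$$

Conversely,

$$F(r)\gtrsim\min\{\tau,\ y^\nu\tau^{1-\nu}\}\qquad\text{whenever }t_r/c_1<\tau\le k.\tag{13}$$

Let $r_*\le1$ be the claimed rate. Up to constants, its first term solves $b/r=t_r$. Its other terms solve $y^\nu t_r^{1-\nu}=r$ when $\nu>1$, and $(a/r)^\nu=r$ and $a^\nu b^{1-\nu}/r=r$ when $\nu<1$. In each equation, the ratio of the left side to the right side is proportional to a negative power of $r$. Hence $F(r)\le r$ at $r=Kr_*$ for a large constant $K$.

At $r=r_*/K$ we have $t_r\gtrsim r$, and $k/t_r\to\infty$ as $K\to\infty$, uniformly in $a$ and $b$. Apply (13) with $\tau=k$ if $\nu<1$, and with $\tau$ a large fixed multiple of $t_r$ if $\nu>1$. For large enough $K$ this gives $F(r)>r$. Thus $\Psi\asymp r_*$. □

### A.8 Proof of proposition 4.2

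*Proof.* Let $\mathcal Z=\{0,1\}$, let $X$ be uniform on $[0,1]$, and let every pseudo-action equal 1. Put $t=n^{-1/(3+\alpha)}/10$ and $A=[0,t^\alpha]$. Let $f_\pm$ equal $\pm t$ on $A$ and 1 elsewhere, and take $\mathcal F=\{f_+,f_-\}$ with $f_0=f_+$. Injected costs equal 1 off $A$. The margin condition holds with $C_0=1$, and selecting $f_-$ incurs regret $t^{1+\alpha}$.

Write $\lambda=\lambda_n$ and $m=m_n$. Let $k$ count the logged observations with $X\in A$ and $Z=1$. Let $G$ be $n\lambda$ times the fraction of pseudo-observations in $A$, with $G=n\lambda t^\alpha$ if $m=\infty$. Then $\mathbb EG=n\lambda t^\alpha$, and $\mathrm{Var}\,G\le\mathbb EG$ because $\lambda\le m/n$.

Put $T=nt^{1+\alpha}$, so that $T\to\infty$ and $t^2T\le10^{-3}$. The concentration statements below follow from Chebyshev's inequality, uniformly in $\lambda$ and $m$.

Suppose $\lambda\ge4t$. Let the log always play 1, without noise, and let injected costs equal $-1/2$ on $A$. Multiplied by $n$, the objective at $f_-$ minus the objective at $f_+$ is $4t^2k-2tG$. With probability tending to one, $k\le\frac54nt^\alpha$ and $G\ge3T$. The difference is then at most $5tT-6tT<0$, so $f_-$ is selected.

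Suppose $\lambda<4t$. Let injected costs be exact, and let $Y=f_0(X)+\xi$ with standard Gaussian $\xi$. Let the log play 1 with probability $1/(100nt^{2+\alpha})$, which tends to zero. The scaled difference is now

$$4t^2(k+G)+4t\sum_{i=1}^k\xi_i.$$

With probability tending to one, $t^2k\in[0.009,0.011]$ and $G\le5T$, so that $t(k+G)/\sqrt k<0.2$. Given such $k$ and $G$, the difference is negative with probability at least $\mathrm{Prob}(\mathcal N(0,1)<-0.2)>0.4$. This proves the lower bound.

Finally, $M\ge1/\rho_n$ in the first instance because $\Sigma_P=1$. In the second, $e(f_0)=0$ and $\Sigma_Q=1$. So when $m\ge n$ we may take $b=\rho_n$, and again $M\ge1/\rho_n$. Theorem 3.3 and (4) with $w=\rho_n$ give the bound for $\hat\pi$. □
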